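# Do Deep ReLU Layers Need to Expand? Uniform Collapse and the Limit of the Injectivity Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian ReLU layer on $\mathbb R^d$ needs roughly $6.7d$ neurons to be injective. For later layers of a network, the known bounds on the required width increase with depth. We show that the requirement eventually falls. Once a network of width $O(d)$ has passed a depth that does not depend on $d$, a layer with $(4+\epsilon)d$ neurons is injective on everything that reaches it. This holds for every $d$-dimensional piecewise linear cone of inputs, and in that generality the constant $4$ is optimal. In particular, Stojnic's weak and strong injectivity capacities converge to exactly $2$ and $4$.

These results come from a uniform collapse theorem. After $\mathrm{poly}(1/\eta)$ layers, a wide Gaussian ReLU network maps its entire input space into a cone of angle $\eta$. The depth is independent of the width, and the input dimension is arbitrary.

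## 1 Introduction

Injectivity decides whether the input of a network can be recovered from its output. It is a basic requirement when networks serve as generative priors or as models for inverse problems (Puthawala et al., 2022). A ReLU erases negative preactivations, so a layer needs spare neurons to be injective. The required ratio between width and input dimension is called the *injectivity capacity*.

For one Gaussian layer, Puthawala et al. (2022) bound this ratio above and below by constants. Maillard et al. (2023) prove an upper bound of about $7.65$ and predict a threshold near $6.698$; see also Xie (2026).

Deep networks are less well understood. Paleka (2021) shows that a ratio of order $L\log L$ suffices at depth $L$. Stojnic (2024) poses the problem of determining the capacity of each successive layer. He studies it through a weak and a strong condition, which ask that every nonzero input activate at least $d$ or $2d$ neurons. His upper bounds on the first four weak capacities are $6.70$, $8.27$, $9.49$ and $10.12$, and he describes their slowing growth as *expansion saturation*.

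We determine the limits of the weak and strong capacities. Both lie below the capacity of the first layer. The reason is geometric: deep layers receive almost parallel vectors from all inputs, so no input can switch off much more than half of their neurons.

### 1.1 Contributions

We consider networks
$$f_0(x)=x,\qquad f_l(x)=\sigma(W_lf_{l-1}(x)),$$
where $\sigma(t)=\max(t,0)$ acts on each coordinate and the matrices $W_l\in\mathbb R^{n_l\times n_{l-1}}$ have independent standard Gaussian entries. Rescaling a layer affects none of our results.

Two inputs that are fixed in advance become almost parallel in such a network. Injectivity, however, concerns inputs chosen after the weights are known. This leads us to ask:

> *Can an adversarially chosen input escape the collapse of a deep random network?*

**Uniform collapse.** We show that it cannot. After a number of layers polynomial in $1/\eta$, every input is mapped either to zero or to within angle $\eta$ of one common direction. The failure probability is exponentially small in the width. The widths of these layers need only be comparable to each other, and they may be far smaller than the input dimension.

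**A sharp width for deep layers.** We deduce that a deep layer with $(4+\epsilon)d$ neurons is injective on the image of any fixed finite union of $d$-dimensional subspaces. The bound does not depend on the number of subspaces. We give an explicit set of this kind on which $(4-\epsilon)d$ neurons fail.

**Limits of the capacities.** The weak and strong capacities converge to $2$ and $4$. This covers the sequences in which each layer is as narrow as the preceding layers allow. For injectivity on the flat input space $\mathbb R^d$ itself, the capacity ends up between $2$ and $4+o(1)$. We do not determine its exact limit.

### 1.2 Related Work

The evolution of the angle between two fixed inputs is described by the arc-cosine kernel (Cho & Saul, 2009; Daniely et al., 2016), with corrections at finite width (Jakub & Nica, 2024). Hand & Voroninski (2018) and Buchanan et al. (2021) give statements that are uniform over inputs. They need widths that exceed the input dimension by a factor growing with depth, so that the network tracks its kernel on all pairs. Our layers are too narrow for such tracking.

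Our proof follows the solid angles of the polyhedral pieces of the network. Hanin & Rolnick (2019) bound the expected number of pieces, and Hanin et al. (2022) bound the expected distortion of lengths and volumes. We use a sign-flipping symmetry that goes back to Wendel (1962) and was applied to ReLU networks by Hanin & Nica (2020). We add to these tools an event of high probability on which high-dimensional solid angles decay exponentially.

We also enclose a ball in polytopes of larger radius with few vertices, so that a convex constraint has to be checked only at vertices. Rajput et al. (2019) use this trade between radius and number of points to enforce margin by data augmentation. Our polytopes differ from theirs because we must control faces of every dimension.

## 2 Injectivity via Active Neurons

Throughout, $C$ and $c$ are positive universal constants whose values may change between occurrences. For a unit vector $u$ and $\theta\in(0,\pi/2)$, let
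$$\mathrm{Cap}(u,\theta)=\{y:\langle y,u\rangle\ge\|y\|\cos\theta\}.$$
This is a convex cone, and it contains $0$. A neuron is *active* if its preactivation is strictly positive. We say that *layer $l$ is injective on a set $Y$* if $y\mapsto\sigma(W_ly)$ is injective on $Y$.

**Capacities.** Fix a sequence $\alpha_1,\alpha_2,\ldots\ge1$. Set $n_0=d$ and $n_t=\lceil\alpha_td\rceil$, and let $d\to\infty$.

**Definition 1.** *Given $\alpha_1,\ldots,\alpha_{l-1}$, the weak capacity $\alpha_l^{\rm weak}$ is the infimum of the values $\alpha_l$ for which, with probability tending to one, every $x\ne0$ activates at least $d$ neurons of layer $l$. The strong capacity $\alpha_l^{\rm str}$ is defined in the same way with $2d$ neurons. The capacity $\alpha_l^{\rm inj}$ is defined by requiring that $f_l$ be injective.*

We call the sequence *admissible* if, for every $l$, the probability that $f_l$ vanishes only at $0$ tends to one. A sequence that has any one of the three properties in Definition 1 at every layer is admissible.

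**Question.** *What happens to these capacities as $l\to\infty$?*

A fixed input activates about half of each layer. Hence $\alpha_l^{\rm weak}\ge2$ and $\alpha_l^{\rm str}\ge4$. The issue is how many further neurons the worst input can switch off. Section 3 shows that all inputs become almost parallel, and Section 4 turns this into bounds on the width.

## 3 Uniform Collapse

### 3.1 How Much Depth Is Sufficient?

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $A\ge1$, $\eta\in(0,1]$, $\Lambda=\lceil(2A/\eta)^C\rceil$ and $L\ge\Lambda$. Suppose that the last $\Lambda$ layers of $f_L$ have widths in $[N/A,N]$. Then there is a unit vector $u$, determined by $W_1,\ldots,W_L$, such that with probability at least $1-\Lambda e^{-N/\Lambda}$,*
$$f_L(\mathbb R^{n_0})\subseteq\mathrm{Cap}(u,\eta).$$

Nothing is assumed about $n_0$ or the earlier widths. The proof treats the whole nonnegative orthant as a possible input to the last layers.

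**Remark 1.** The theorem does not follow from the behavior of fixed pairs. Replace $\sigma$ by a leaky ReLU and take square matrices. Fixed pairs still become almost parallel in a wide network, but the network is almost surely a bijection of $\mathbb R^N$.

### 3.2 Outline of the Proof

Activation patterns divide the input space into polyhedral cones. The network is linear on each cone, and a cap is convex. It is therefore enough to follow the extreme rays. These rays depend on the weights, so we count them by following the solid angles of faces of all dimensions.

**Solid angles decay.** A layer does not increase the expected solid angle of a face, apart from the creation of new faces where neurons vanish. Now suppose that a face of dimension $K+1$ is correlated with a unit vector $u$. Most of its expected solid angle then comes from matrices for which $\|Wu\|^2$ is unusually small. Excluding this rare event gains a factor $e^{-cK^2/N}$. The same event serves all faces at once (Lemma 2).

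**Small caps are traps.** We cover a cap of small angle $\rho$ by cones over products of simplices. A weighted sum of the solid angles of their faces starts small, and it stays small by the decay above. As a result, no ray leaves the cap of angle $\eta$ around a reference trajectory (Lemma 4). Crucially, $\rho$ does not depend on how many layers we follow.

**Every ray enters the trap.** Over $M$ layers, the expected number of rays is at most $(CM)^N$. A ray that never enters the trap pays an exponentially small factor at a constant fraction of the layers. For $M$ large enough, no such ray exists (Lemma 5).

## 4 Injectivity of Deep Layers

### 4.1 How Much Width Is Sufficient?

Vectors in a narrow cap have almost the same activation pattern. This gives a bound on the number of active neurons that holds for all inputs simultaneously.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $A\ge1$, $\epsilon\in(0,1]$, $\Lambda=\lceil(2A/\epsilon)^C\rceil$ and $l>\Lambda$. Suppose that $n_{l-\Lambda},\ldots,n_l\in[N/A,N]$. With probability at least $1-\Lambda e^{-N/\Lambda}$, every $x$ with $f_{l-1}(x)\ne0$ activates between $(\frac12-\epsilon)n_l$ and $(\frac12+\epsilon)n_l$ neurons of layer $l$.*

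Any $2d$ active neurons distinguish two points that lie in $d$-dimensional subspaces. We obtain the following embedding theorem.

**Theorem 3.** *With $A,\epsilon,\Lambda,l$ as in Theorem 2, for a possibly larger $C$, suppose that $n_{l-\Lambda},\ldots,n_l\in[d,Ad]$ and $n_l\ge(4+\epsilon)d$. Let $X\subseteq\mathbb R^{n_0}$ be a fixed set contained in finitely many subspaces of dimension $d$. With probability at least $1-\Lambda e^{-d/\Lambda}$, layer $l$ is injective on $f_{l-1}(X)$.*

For example, $X$ may be $\mathbb R^d$, the set of $d$-sparse vectors in any dimension, or the range of a trained ReLU network without biases on $\mathbb R^d$. By a union bound, once the first $\Lambda$ layers have widths in $[d,Ad]$ and are injective on $X$, they can be followed by exponentially many layers of width $\lceil(4+\epsilon)d\rceil\le Ad$ without losing injectivity.

### 4.2 How Much Width Is Necessary?

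The constant $4$ in Theorem 3 cannot be lowered at any depth.

**Theorem 4.** *Let $d\ge2$, $\epsilon\in(0,1]$ and $n_0=3d-1$. Suppose that $n_1,\ldots,n_{l-1}\ge(4+\epsilon)d$ and $n_l\le(4-\epsilon)d$. For every $\zeta>0$ there is an injective map $h:\mathbb R^d\to\mathbb R^{n_0}$, computed by a ReLU network with one hidden layer and no biases, such that with probability at least $1-\zeta-Cle^{-c\epsilon^2d}$, layer $l$ is not injective on $f_{l-1}(h(\mathbb R^d))$.*

The range of $h$ has two sheets that almost cross. With at most $2d-2$ active neurons, a layer makes them meet.

### 4.3 Limits of the Capacities

We can now answer the question of Section 2.

**Theorem 5.** *For every admissible sequence with $\alpha_t=t^{o(1)}$,*
$$\lim_{l\to\infty}\alpha_l^{\rm weak}=2,\qquad\lim_{l\to\infty}\alpha_l^{\rm str}=4.$$
*If each $f_t$ is injective with probability tending to one, then also $2\le\alpha_l^{\rm inj}\le\alpha_l^{\rm str}$. The growth condition holds automatically when $\alpha_l\le\alpha_l^{\rm str}+1$ for all $l$.*

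The last sentence covers sequences that are chosen minimally, or within an additive constant $1$ of minimally, for any of the three capacities. Along such a sequence, all sufficiently deep layers can be narrower than the first.

## 5 Conclusion and Open Problems

A Gaussian ReLU network collapses all of its inputs, including adversarial ones, at a depth that is independent of its width. Beyond that depth, the worst input activates almost as many neurons as a typical one. This fixes the limits of the weak and strong capacities.

Several questions remain. The limit of $\alpha_l^{\rm inj}$ may depend on the early widths, and we have only confined its limit points to $[2,4]$. The exponent in Theorem 1 is large, whereas fixed pairs collapse at depth of order $1/\eta$. Our proof also relies on rotation invariance, so biases and other weight distributions need further ideas.

## A Mathematical Background

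### A.1 Gaussian Matrices

Let $W$ be an $m\times p$ standard Gaussian matrix, and let $W_J$ denote its rows with indices in $J$. We use Hoeffding's and Bernstein's inequalities (see Vershynin, 2018) and the standard bounds
$$\mathbb P(\|W\|>\sqrt m+\sqrt p+t)\le e^{-t^2/2},\qquad\mathbb P(\chi_m^2<m-t)\le e^{-t^2/(4m)}.$$

We also use *general position*: for a fixed subspace $E$, almost surely any $\dim E$ or fewer rows of $W$ are linearly independent as forms on $E$. This applies to $W_t$ and any finite family of subspaces determined by the earlier layers.

For unit vectors $y,y'$ and a standard Gaussian vector $w$, we have $2\,\mathbb E[\sigma(\langle w,y\rangle)\sigma(\langle w,y'\rangle)]=\psi(\langle y,y'\rangle)$, where
$$\psi(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}$$
(Cho & Saul, 2009). The function $\psi$ is nondecreasing and $1$-Lipschitz. The second term equals $\frac1\pi\int_0^\theta s\sin s\,ds$. It is increasing on $[0,\pi]$, and it is at least $\theta^3/15$ for $\theta\le1$.

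**Definition 2.** *Let $r\in(0,1]$. The matrix $W$ is $r$-contracting on a subspace $V$ if, for all unit vectors $y,y'\in V$,*
$$\left|\tfrac2m\langle\sigma(Wy),\sigma(Wy')\rangle-\psi(\langle y,y'\rangle)\right|\le r^3/60.$$

**Lemma 1.** *If $\dim V\le m$, then $W$ fails to be $r$-contracting on $V$ with probability at most $(C/r^3)^{2\dim V}e^{-cr^6m}$. If $W$ is $r$-contracting on $V$, then:*

- *nonzero vectors of $V$ have nonzero images;*
- *a pair at angle at most $r$ is mapped to a pair at angle at most $r$;*
- *for a pair at angle at least $r$, the cosine increases by at least $r^3/30$.*

*Proof.* Put $\epsilon=r^3/60$. For a fixed pair, Bernstein's inequality bounds the probability of an error above $\epsilon/2$ by $2e^{-c\epsilon^2m}$. With probability at least $1-e^{-m/2}$, we have $\|W|_V\|\le3\sqrt m$. The error is then $19$-Lipschitz in each argument. A union bound over pairs from an $(\epsilon/76)$-net proves the probability estimate.

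Taking $y=y'$ in Definition 2 shows that images are nonzero. The new cosine is nonnegative and at least $(\psi-\epsilon)/(1+\epsilon)$, so it is at least $\psi-2\epsilon$. The other two claims now follow from the properties of $\psi$. ∎

### A.2 Cells

Let $P\subseteq\mathbb R^{n_0}$ be a pointed polyhedral cone. A *cell of depth $t$* is a nonempty set obtained by fixing the relative interior of a nonzero face of $P$, together with the signs in $\{-,0,+\}$ of all preactivations in the first $t$ layers.

Fix a cell with sign pattern $s$. Replace each ReLU by the identity if its sign in $s$ is $+$, and by zero otherwise. All preactivations become linear forms. Let $s'$ be $s$, or be obtained from $s$ by changing some entries to $0$. By induction over the layers, a point has pattern $s'$ exactly when these linear forms have signs $s'$. This has three consequences:

- the cell is a relatively open polyhedral cone;
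- $f_t$ is linear on its closure;
- the relative interior of every nonzero face of that closure is again a cell.

The *order* of a cell is its dimension minus one, and a *ray* is a cell of order zero. A cell of depth $t$ is *regular* if $f_t$ is injective on it. The *ancestors* of a cell are the cells of smaller depth that contain it. We need three facts.

**(F1)** *Every point of $f_t(P)$ is a nonnegative combination of images of regular rays of depth $t$.* The closure of a cell is pointed, so it is generated by its extreme rays. Rays that are not regular are mapped to zero.

**(F2)** *Every ancestor of a regular cell is regular.* Suppose that a cell $F$ of depth $s$ is not regular. Then the linear extension of $f_s|_F$ vanishes on some nonzero $v\in\operatorname{span}F$. For $x\in F$ and small $\delta$, the point $x+\delta v$ lies in $F$ and has the same image as $x$ at depth $s$. The two points therefore share all later cells and images.

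**(F3)** *Let $F$ be a regular cell of depth $t-1$ and order $K$. Consider a cell of depth $t$ inside $F$ whose zero set and active set in layer $t$ are $J$ and $S$. Almost surely it has order $K-|J|$, and it is regular exactly when $|S|>K-|J|$.* This is general position on $\operatorname{span}f_{t-1}(F)$.

## B Proof of Results in Section 3

We may assume that $N$ is an integer. Define
$$\gamma=\frac1{2000},\qquad\kappa(r)=c_0(r/A)^7,$$
where $c_0$ is a sufficiently small universal constant. Call a nonzero vector $y\in\mathbb R^m$ *spread* if $\langle y,\mathbf 1/\sqrt m\rangle\ge\|y\|/3$.

### B.1 Solid Angles in One Layer

For a Borel cone $B$ in a subspace $E$, let $\nu(B)$ be the fraction of the unit sphere of $E$ that lies in $B$. For subsets of the image of a regular cell, $E$ is always the span of that image. In particular, the image of a regular ray has $\nu=1/2$.

Let $W$ be Gaussian with $m\in[N/A,N]$ rows. Let $\dim E=K+1\le N$, and let $B\subseteq E\setminus\{0\}$ be a Borel cone. For disjoint $J,S\subseteq[m]$, let $B_{J,S}$ consist of the $y\in B$ for which $Wy$ is zero on $J$, positive on $S$ and negative elsewhere. For $0\le j\le K$, put
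$$T_j(B)=\sum_{|J|=j}\ \sum_{|S|>K-j}\nu\big(\sigma(WB_{J,S})\big).$$
Each solid angle here is taken in the subspace $D_SW(E\cap\ker W_J)$, where $D_S$ is the coordinate projection onto $S$. By (F3), $T_j$ records the solid angle passed on to regular cells of order $K-j$. Let $T_j'(B)$ be the same sum, counting only image points that are not spread.

**Lemma 2.** *The following bounds hold.*

*(a) $\mathbb ET_j(B)\le\binom mj\nu(B)$.*

*(b) Let $u$ be a unit vector with $\langle y,u\rangle\ge\|y\|/3$ on $B$, and let $\tau N\ge1$. Then*
$$\mathbb E\big[T_j(B)\,\mathbf 1\{\|Wu\|^2\ge m-\tau N\}\big]\le\binom mj\nu(B)\,e^{20\tau^2N-\gamma K^2/N}.$$

*(c) If $j\le m/2$, then $\mathbb ET_j'(B)\le\binom mj\nu(B)\,Ce^{-cm}$.*

*(d) Let $u$ be any unit vector, and suppose that $K<\kappa(r)N$ and $\kappa(r)N\ge1$. Let $\mathcal B$ be the event that $W$ is not $r$-contracting on $E+\mathbb Ru$. Then*
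$$\mathbb E[T_j(B)\mathbf 1_{\mathcal B}]\le\nu(B)e^{-\kappa(r)N}.$$

*Proof.* Fix a pair $J,S$ in the sum and put $k=K-j$. We first express its solid angle as a probability.

Let $G$ be an independent $m\times k$ Gaussian matrix. The equations
$$W_Jy=0,\qquad G^\top D_SWy=0\tag{B.1}$$
almost surely define a line in $E$. Let $y$ be one of its two unit vectors, chosen by a fair coin. Given $W$, the map $D_SW$ is injective on $E\cap\ker W_J$, and $\ker G^\top$ meets its image in a uniformly random line. Hence
$$\nu\big(\sigma(WB_{J,S})\big)=\mathbb P(y\in B_{J,S}\mid W).$$

Changing the sign of a row of $W$ and of the same row of $G$ preserves their law, the line (B.1) and $\|Wu\|$. It changes the sign of one coordinate of $Wy$. The $2^{m-j}$ strict sign patterns outside $J$ therefore have equal weight. For any unit vector $u$ and $\lambda\in[0,1/4]$, this gives
$$\mathbb E\Big[\nu\big(\sigma(WB_{J,S})\big)e^{\lambda\|Wu\|^2}\Big]\le2^{-(m-j)}\,\mathbb E\Big[\mathbf 1\{y\in B\}e^{\lambda\|Wu\|^2}\Big].\tag{B.2}$$

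Now condition on $G$. The coordinate vectors in $J$ and the columns of $D_SG$ span a subspace of dimension $K$. Let the columns of $Q$ be an orthonormal basis of it, and put $Z=Q^\top W$. Then $Z$ is a standard Gaussian matrix with $K$ rows, and $y$ spans $E\cap\ker Z$. In particular, $y$ is uniform on the unit sphere of $E$.

**(a)** Take $\lambda=0$ in (B.2). Sum over the at most $2^{m-j}$ sets $S$ and the $\binom mj$ sets $J$.

**(b)** If $K<200\tau N$, the exponent is nonnegative and (a) applies. Assume that $K\ge200\tau N$.

We have $\|Wu\|^2=\|Zu\|^2+\chi^2_{m-K}$, where the last term is independent of $Z$. Write $Z|_E=H^{1/2}O$, where $H=(Z|_E)(Z|_E)^\top$ and $O$ has orthonormal rows. By rotation invariance, $H$ and $O$ are independent. The matrix $H$ is Wishart with $K+1$ degrees of freedom, and $y$ depends only on $O$ and the coin.

Decompose $u=u_E+u_\perp$ along $E$ and $E^\perp$. Put $a_1=\|Ou_E\|^2$ and $a_2=\|u_\perp\|^2$, so that $a_1+a_2=1-\langle u,y\rangle^2$. Given $O$, the variable $\|Zu_E\|^2$ has law $a_1\chi^2_{K+1}$, and $Zu_\perp$ is an independent $\mathcal N(0,a_2I_K)$ vector. Integrating over the latter and then the former gives
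$$\mathbb E\big[e^{\lambda\|Zu\|^2}\mid O\big]=(1-2\lambda a_2)^{-K/2}\Big(1-\frac{2\lambda a_1}{1-2\lambda a_2}\Big)^{-(K+1)/2}\le\big(1-2\lambda(a_1+a_2)\big)^{-(K+1)/2}.$$

If $y\in B$, then $a_1+a_2\le8/9$. We use $-\log(1-x)\le x+x^2$ for $x\in[0,1/2]$ and sum (B.2) over $J$ and $S$. The result is
$$\mathbb E\big[T_j(B)e^{\lambda(\|Wu\|^2-m)}\big]\le\binom mj\nu(B)\exp\Big(-\frac{\lambda K}9+\lambda+4\lambda^2N\Big).$$

The indicator in (b) is at most $\exp(\lambda(\|Wu\|^2-m+\tau N))$. Take $\lambda=K/(100N)$. Since $\tau N+1\le K/100$, the total exponent is at most
$$-\lambda K\Big(\frac19-\frac1{100}-\frac4{100}\Big)\le-\frac{\gamma K^2}N.$$

**(c)** Applying the same orthogonal matrix to $W_S$ and $G_S$ also preserves their law and the line (B.1). Combine this with the sign changes above. Given $y$, and given that $(Wy)_S$ and the coordinates outside $J\cup S$ are nonzero, the direction of $(Wy)_S$ is uniform and the remaining signs are independent fair coins.

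Let $g$ be zero on $J$ and standard Gaussian elsewhere. The expected contribution of $(J,S)$ to $T_j'(B)$ is then at most
$$\nu(B)\,\mathbb P\big(g\text{ is positive exactly on }S,\text{ and }\sigma(g)\text{ is not spread}\big).$$
Summing over $S$ gives at most $\nu(B)\,\mathbb P(\sigma(g)\text{ is not spread})$.

Put $m'=m-j\ge m/2$. With probability at least $1-Ce^{-cm}$, we have $\|\sigma(g)\|_1\ge0.38m'$ and $\|\sigma(g)\|^2\le0.6m'$. The vector $\sigma(g)$ is then spread, because $0.38/\sqrt{1.2}>1/3$.

**(d)** The event $\mathcal B$ is unchanged when $W$ is composed with an orthogonal map of $E$ that fixes $E^\perp$. Thus $B\mapsto\mathbb E[T_j(B)\mathbf 1_{\mathcal B}]$ is a rotation invariant measure on the sphere of $E$. It equals $\nu(B)$ times its total mass.

The total mass is at most $\mathbb P(\mathcal B)$ times the largest possible number of sign patterns of $m$ linear forms on $E$. Write $\kappa=\kappa(r)$. That number is at most
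$$\sum_{i\le K+1}2^i\binom Ni\le(e/\kappa)^{2\kappa N}.$$
Also $\dim(E+\mathbb Ru)\le3\kappa N\le m$ and $r^3\ge\kappa$. By Lemma 1, the total mass is at most
$$\exp\big(C\kappa\log(2/\kappa)N-cr^6N/A\big).$$
Since $\kappa\log(2/\kappa)\le C\kappa^{6/7}=Cc_0^{6/7}(r/A)^6$, this is at most $e^{-\kappa N}$ when $c_0$ is small. ∎

### B.2 Covering a Small Cap

Define the weights
$$\omega_0=1,\qquad\omega_K=\prod_{i=1}^K\frac{N^2}{\gamma i^2}.$$
For $K\le N$ we have $\omega_{K-j}/\omega_K\le(\gamma K^2/N^2)^j$ and $\binom NK\le\prod_{i\le K}(N/i)$. Therefore
$$\sum_{j=0}^K\binom Nj\omega_{K-j}\le e^{\gamma K^2/N}\omega_K,\qquad\binom NK\le e^{-K}\omega_K.\tag{B.3}$$

**Lemma 3.** *Let $\kappa=\kappa(\eta)$ and $\rho=c_1\kappa^7$, where $c_1$ is a small universal constant. Let $N\ge C/\kappa^2$, and let $u\in\mathbb R^p$ be a unit vector with $2\le p\le N$. Then $\mathrm{Cap}(u,\rho)$ is covered by a finite family $\mathcal P$ of pointed polyhedral cones contained in $\mathrm{Cap}(u,\eta)$, such that*
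$$\sum_{P\in\mathcal P}\ \sum_{F\text{ a nonzero face of }P}\omega_{\dim F-1}\,\nu(F)\le e^{\kappa N/4}.$$

*Proof.* Identify $u^\perp$ with $\mathbb R^q$, where $q=p-1$. Every nonzero point of $\mathrm{Cap}(u,\rho)$ is a positive multiple of $u+z$ with $z\in\mathbb R^q$ and $\|z\|\le2\rho$. Let $2\le b\le N$ be an integer, and put $a=2\rho b/\sqrt N$.

Round each coordinate of $z/a$ toward zero. This gives $z\in av+[-a,a]^q$ for an integer vector $v$ with $\|v\|_1\le\|v\|^2\le N/b^2$. Such a vector is a sum of at most $s=\lfloor N/b^2\rfloor$ signed coordinate vectors. Their number is at most
$$\binom{2q+s}{s}\le(3eb^2)^{N/b^2}.$$

Split the coordinates into at most $2N/b$ blocks of size at most $b$, and let
$$\Delta=\Big\{z:\ z_i\ge-a\text{ for all }i,\quad\sum_{i\in I}(z_i+a)\le2ba\text{ for each block }I\Big\}.$$
This is a product of simplices, and it contains $[-a,a]^q$. Let $\mathcal P$ consist of the cones over the polytopes $u+av+\Delta$. They cover $\mathrm{Cap}(u,\rho)$.

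Each simplex has diameter at most $3ba$. Every point of $av+\Delta$ therefore has norm at most
$$2\rho+3ba\sqrt{2N/b}\le11\rho b^{3/2}.$$

The polytope $\Delta$ is simple and has at most $(b+1)^{2N/b}$ vertices. Hence it has at most $(b+1)^{2N/b}\binom Nk$ faces of dimension $k$. Each of them is a product of simplices and has $k$-dimensional volume at most $(3ba)^k$.

Radial projection from $u+u^\perp$ to the unit sphere is $1$-Lipschitz. The unit $k$-sphere has volume at least that of the unit $k$-ball, which is at least $(2/\sqrt N)^k$. So the cone over a face of dimension $k$ has $\nu\le(3\rho b^2)^k$. Moreover,
$$\sum_k\binom Nk\omega_k(3\rho b^2)^k\le\sum_k\frac{(3\rho b^2N^3/\gamma)^k}{(k!)^3}\le\exp\Big(3N(3\rho b^2/\gamma)^{1/3}\Big).$$

The logarithm of the sum in the lemma is thus at most $CN\big(b^{-1/2}+(\rho b^2)^{1/3}\big)$. Take $b=\lceil C'/\kappa^2\rceil$ with $C'$ large, and then take $c_1$ small. The logarithm is then at most $\kappa N/4$, and $11\rho b^{3/2}\le\eta\le\tan\eta$. ∎

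### B.3 Small Caps Are Traps

We fix the remaining parameters in the following order:
$$\kappa=\kappa(\eta),\qquad\rho=c_1\kappa^7,\qquad\kappa'=\kappa(\rho),\qquad\beta=\gamma\kappa'^2/2,$$
$$M=\lceil C_2(\beta\rho^3)^{-2}\rceil,\qquad\tau=\sqrt{\beta/(20M)}.$$
Here $C_2$ is a large universal constant. Each parameter and its reciprocal is at most a fixed power of $2A/\eta$.

Theorem 1 is trivial when $N<\Lambda$, because its probability bound is then negative. We may therefore assume that $N$ exceeds any fixed power of $2A/\eta$. In particular, the size conditions of Lemmas 2 and 3 hold, $N\ge M$, and the factor $Ce^{-cm}$ in Lemma 2(c) is at most $e^{-\beta N}$.

Until the proof of Theorem 1, consider a network with $M$ layers and $n_0,\ldots,n_M\in[N/A,N]$. Define a reference trajectory by $u_0=e_1$ and
$$u_t=\frac{\sigma(W_tu_{t-1})}{\|\sigma(W_tu_{t-1})\|},$$
with $u_t=e_1$ if the denominator vanishes. Call layer $t$ *tame* if
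$$\|W_tu\|^2\ge n_t-\tau N\quad\text{for both }u=u_{t-1}\text{ and }u=\mathbf 1/\sqrt{n_{t-1}}.$$
Let $\mathcal T$ be the event that all $M$ layers are tame. Both test vectors are independent of $W_t$, so
$$\mathbb P(\mathcal T^c)\le2Me^{-\tau^2N/4}.\tag{B.4}$$

**Lemma 4.** *Fix $0\le s<M$. The probability that $\mathcal T$ holds and that layers $s+1,\ldots,M$ fail to map $\mathrm{Cap}(u_s,\rho)$ into $\mathrm{Cap}(u_M,\eta)$ is at most $2Me^{-\kappa N/2}$.*

*Proof.* Condition on the first $s$ layers and renumber the rest, so that $s=0$. Take the cover $\mathcal P$ of $\mathrm{Cap}(u_0,\rho)$ from Lemma 3, and form cells separately in each of its cones.

Let $\mathcal G_t$ be the event that the first $t$ layers are tame and that $f_i(P)\subseteq\mathrm{Cap}(u_i,\eta)$ for all $i\le t$ and $P\in\mathcal P$. Put
$$\Phi_t=\mathbf 1_{\mathcal G_t}\sum_{F\text{ regular of depth }t}\omega_{\operatorname{ord}F}\,\nu(f_t(F)).$$
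By Lemma 3, $\Phi_0\le e^{\kappa N/4}$.

Condition on the first $t-1$ layers and suppose that $\mathcal G_{t-1}$ holds. By (F2), each regular cell of depth $t$ lies in a regular cell $F$ of depth $t-1$. Since $\cos\eta>1/3$, Lemma 2(b) applies to $B=f_{t-1}(F)$ with $u=u_{t-1}$. Together with the first inequality in (B.3), it gives
$$\mathbb E\Phi_t\le e^{20\tau^2N}\,\mathbb E\Phi_{t-1}.$$
As $20M\tau^2=\beta\le\kappa/4$, we obtain $\mathbb E\Phi_t\le e^{\kappa N/2}$ for all $t\le M$.

Suppose now that $\mathcal G_{t-1}$ holds and that some $f_t(P)$ leaves $\mathrm{Cap}(u_t,\eta)$. By (F1) and convexity, the image of some regular ray of depth $t$ leaves this cap. We bound the conditional expected number of such rays inside a regular cell $F$ of depth $t-1$ and order $K$. Write $B=f_{t-1}(F)$, and recall that each ray contributes $1/2$ to $T_K(B)$.

- If $K<\kappa N$, then by Lemma 1 a ray can leave only when $W_t$ is not $\eta$-contracting on $\operatorname{span}B+\mathbb Ru_{t-1}$. Lemma 2(d) gives the bound $2\nu(B)e^{-\kappa N}$.
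- If $K\ge\kappa N$, then Lemma 2(a) and (B.3) bound the expected number of all regular rays in $F$ by $2\binom NK\nu(B)\le2\omega_K\nu(B)e^{-\kappa N}$.

Since $\omega_K\ge1$, the probability that $\mathcal G_{t-1}$ holds and an image leaves the cap at step $t$ is at most
$$2e^{-\kappa N}\,\mathbb E\Phi_{t-1}\le2e^{-\kappa N/2}.$$
Summing over the first such step proves the lemma. ∎

### B.4 Every Ray Enters the Trap

Now form cells in the orthant $P=\mathbb R_{\ge0}^{n_0}$. Call a regular ray of depth $M$ *free* if its points satisfy $f_t(x)\notin\mathrm{Cap}(u_t,\rho)$ for all $0\le t\le M$.

**Lemma 5.** *The probability that $\mathcal T$ holds and a free ray exists is at most $e^{-N}$.*

*Proof.* Let $x$ lie on a regular ray of depth $M$. Let $F_0\supseteq\cdots\supseteq F_M$ be the cells that contain it. They are regular by (F2). Let $K_t$ be the order of $F_t$, and put $j_t=K_{t-1}-K_t$. Call step $t$ *costly* if one of the following holds.

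- **(I)** $K_{t-1}\ge\kappa'N$, and $f_{t-1}(x)$ is spread.
- **(II)** $j_t\le n_t/2$, and $f_t(x)$ is not spread.
- **(III)** $K_{t-1}<\kappa'N$, and $W_t$ is not $\rho$-contracting on $\operatorname{span}f_{t-1}(F_{t-1})+\mathbb Ru_{t-1}$.

**A free ray has many costly steps.** We claim that it has at least $R=\lfloor M\rho^3/122\rfloor$ of them. The steps with $K_{t-1}\ge\kappa'N$ form an initial segment $1,\ldots,M_1$.

Suppose first that $M_1\ge M/2$. Since $\sum_tj_t\le N$, at most $2A$ steps have $j_t>n_t/2$. For every other $t<M_1$, either step $t$ is of type (II) or step $t+1$ is of type (I). Our parameters satisfy $M\ge12A$, so the number of costly steps is at least
$$(M/2-1-2A)/2\ge M/8\ge R.$$

Suppose instead that $M_1<M/2$. The angle between $f_t(x)$ and $u_t$ always exceeds $\rho$. By Lemma 1, each step after $M_1$ that is not of type (III) increases its cosine by at least $\rho^3/30$. There can be at most $60/\rho^3$ such steps in a row. Hence at least $R$ steps are of type (III).

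**Rays with many costly steps are rare.** Fix the orders $K_0\ge\cdots\ge K_M=0$. Fix also $R$ steps, and label each of them with a type that is compatible with these orders.

Consider a regular cell $F$ of depth $t$ that has, along with its ancestors, the prescribed orders. Let $B_t(F)$ be the cone of points of $F$ that satisfy the labelled conditions at steps $1,\ldots,t$. Put
$$\Psi_t=\mathbf 1\{\text{the first }t\text{ layers are tame}\}\sum_F\nu\big(f_t(B_t(F))\big).$$

Condition on the first $t-1$ layers and apply Lemma 2 to each cone $f_{t-1}(B_{t-1}(F))$. At a step with no label, part (a) gives
$$\mathbb E\Psi_t\le\binom{n_t}{j_t}\mathbb E\Psi_{t-1}.$$
At a labelled step, the right side gains a factor $e^{-\beta N}$:

- For type (I), apply part (b) to the spread part of the cone, with $u=\mathbf 1/\sqrt{n_{t-1}}$. Here $20\tau^2-\gamma\kappa'^2\le-\beta$.
- For type (II), apply part (c).
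- For type (III), apply part (d) and use $\beta\le\kappa'$.

Consequently,
$$\mathbb E\Psi_M\le\Psi_0\,e^{-\beta RN}\prod_{t=1}^M\binom{n_t}{j_t}.$$
On $\mathcal T$, the number of rays with the given orders and labels is $2\Psi_M$.

It remains to sum over orders and labels. There are at most $4^M$ labellings. For fixed $K_0$, the products of binomial coefficients sum to at most $\binom{MN}{K_0}\le(eM)^N$. The values of $\Psi_0$ for different $K_0$ sum to at most $2^N$, the largest possible number of faces of the orthant. Since $N\ge M$, the expected number of free rays on $\mathcal T$ is at most
$$2\cdot4^M(2eM)^Ne^{-\beta RN}\le\exp\big(N(\log(16eM)-\beta R)\big).$$
Finally, $\beta R\ge\sqrt{C_2M}/122-1\ge1+\log(16eM)$ when $C_2$ is large. Markov's inequality completes the proof. ∎

### B.5 Proof of Theorem 1

Choose $C$ so large that $\Lambda>M$. The outputs of layer $L-M$ lie in the nonnegative orthant. It therefore suffices to treat the last $M$ layers on that orthant, which is the setting of Sections B.3 and B.4.

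By (B.4) and Lemmas 4 and 5, the following two statements hold outside an event of probability at most
$$2Me^{-\tau^2N/4}+2M^2e^{-\kappa N/2}+e^{-N}.$$
First, there is no free ray. Second, for every $s\le M$, the layers after $s$ map $\mathrm{Cap}(u_s,\rho)$ into $\mathrm{Cap}(u_M,\eta)$. The case $s=M$ holds because $\rho\le\eta$.

Every regular ray of depth $M$ then has its image in $\mathrm{Cap}(u_M,\eta)$. By (F1) and convexity, so does every point of the orthant. All parameters are polynomially bounded in $2A/\eta$, so the failure probability is at most $\Lambda e^{-N/\Lambda}$ for a sufficiently large $C$. ∎

## C Proof of Results in Section 4

### C.1 Proof of Theorem 2

Apply Theorem 1 to $f_{l-1}$ with $\eta=\epsilon^{3/2}/(6\sqrt A)$. The resulting vector $u$ is independent of $W_l$. Write $m=n_l$.

A standard Gaussian exceeds $\epsilon$ with probability at least $\frac12-0.4\epsilon$. Hence, outside an event of probability $2e^{-c\epsilon^2m}+e^{-N/2}$, the following hold:

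- at least $(\frac12-\frac34\epsilon)m$ coordinates of $W_lu$ are above $\epsilon$;
- at least as many are below $-\epsilon$;
- $\|W_l\|\le3\sqrt N$.

Every unit vector $y\in\mathrm{Cap}(u,\eta)$ satisfies $\|y-u\|\le\eta$. So $W_l(y-u)$ has at most $9N\eta^2/\epsilon^2\le\epsilon m/4$ coordinates of magnitude at least $\epsilon$. It follows that $W_ly$ has at least $(\frac12-\epsilon)m$ positive coordinates and at least as many negative ones. Increasing $C$ absorbs the additional failure probabilities. ∎

### C.2 Proof of Theorem 3

Apply Theorem 2 with $N=Ad$ and with $\epsilon/10$ in place of $\epsilon$. Every nonzero point of $f_{l-1}(X)$ then activates at least $(\frac12-\frac\epsilon{10})(4+\epsilon)d\ge2d$ neurons of layer $l$.

The set $f_{l-1}(X)$ lies in finitely many subspaces of dimension at most $d$, and these are determined by the earlier layers. By general position, any $2d$ rows of $W_l$ are jointly injective on the sum of any two of them.

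Suppose that $\sigma(W_ly)=\sigma(W_ly')$ with $y,y'\in f_{l-1}(X)$. If this common value is zero, then $y=y'=0$. Otherwise it has at least $2d$ positive coordinates, and $W_l(y-y')$ vanishes on all of them. In both cases $y=y'$. ∎

### C.3 Proof of Theorem 4

Write inputs as $(s,v)\in\mathbb R\times\mathbb R^{d-1}$. For $\delta>0$, define
$$h(s,v)=\big(|s|,\ \delta s,\ \delta v,\ \sigma(s\mathbf 1+v)-\sigma(s)\mathbf 1,\ \sigma(-s\mathbf 1+v)-\sigma(-s)\mathbf 1\big).$$
Each coordinate is a linear combination of ReLUs of linear forms, and the second and third blocks make $h$ injective. For $\|v\|_\infty,\|v'\|_\infty<1$,
$$h(1,v)=(1,\delta,\delta v,v,0),\qquad h(-1,v')=(1,-\delta,\delta v',0,v').$$
Their difference is
$$z(v,v')=(0,\,2\delta,\,\delta(v-v'),\,v,\,-v').$$
It is nonzero, and for fixed $\delta$ it lies in a fixed subspace of dimension $2d-1$.

By Hoeffding's inequality, with probability at least $1-Cle^{-c\epsilon^2d}$ the input $e_1$ activates at least $2d$ neurons in each of the first $l-1$ layers, and a set $S$ of at most $2d-2$ neurons in layer $l$. We work on this event.

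Almost surely no preactivation at $e_1$ vanishes. So in some neighborhood of $e_1$, the map $f_{l-1}$ equals a linear map $\Gamma$ and $f_l=D_SW_l\Gamma$. By general position, applied layer by layer, $\Gamma$ is almost surely injective on any fixed subspace of dimension at most $2d$. A further application shows that
$$(v,v')\mapsto(W_l)_S\,\Gamma\,(0,0,0,v,-v')$$
is onto $\mathbb R^S$.

Surjectivity is stable under small perturbations. For all sufficiently small $\delta$, the affine system $(W_l)_S\Gamma z(v,v')=0$ therefore has a solution of norm $O(\delta)$. Both $h(1,v)$ and $h(-1,v')$ then lie in the neighborhood above. The threshold on $\delta$ is random but almost surely positive. Fix a deterministic $\delta$ that lies below it except with probability $\zeta$.

The two points have equal images under $f_l$. Their images under $f_{l-1}$ differ, because $\Gamma z(v,v')\ne0$. ∎

### C.4 Proof of Theorem 5

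**Lower bounds.** For a fixed input with $f_{l-1}(x)\ne0$, the number of active neurons in layer $l$ is binomial with parameters $n_l$ and $1/2$. This gives $\alpha_l^{\rm weak}\ge2$ and $\alpha_l^{\rm str}\ge4$. If this number is below $d$, then $f_l$ is almost surely linear of rank below $d$ near $x$, so it is not injective. Thus $\alpha_l^{\rm inj}\ge2$.

**Upper bounds.** Fix $\epsilon\in(0,1]$ and let
$$A_l=1+\max(5,\alpha_1,\ldots,\alpha_{l-1})=l^{o(1)}.$$
For large $l$, the value of $\Lambda$ that Theorem 2 assigns to $A_l$ and $\epsilon/10$ is smaller than $l$. Fix such an $l$, take $N=A_ld$, and let $d\to\infty$. Theorem 2 gives $\alpha_l^{\rm weak}\le2+\epsilon$ and $\alpha_l^{\rm str}\le4+\epsilon$. If $f_{l-1}$ is injective with probability tending to one, the argument of Section C.2 gives $\alpha_l^{\rm inj}\le\alpha_l^{\rm str}$.

**The growth condition.** We show that every admissible sequence satisfies
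$$\alpha_l^{\rm str}\le C\log\big(e(1+\alpha_1+\cdots+\alpha_{l-1})\big).\tag{C.1}$$

Let $H=n_1+\cdots+n_{l-1}$, and fix a strict sign pattern on these $H$ neurons. Linearize the network according to this pattern, as in Section A.2. We obtain $H$ linear forms on $\mathbb R^d$.

Negating the incoming and outgoing weights of one neuron negates its form and leaves the other forms unchanged. All $2^H$ strict sign vectors are therefore equally likely to be attained by the forms. At most $(e(H+d)/d)^d$ of them are attained, so the fixed pattern occurs with probability at most $2^{-H}(e(H+d)/d)^d$. Summing over patterns, the expected number of strict patterns of $f_{l-1}$ is at most $(e(H+d)/d)^d$.

Almost surely, every row of a layer is nonzero on the image of each open region where the preceding network is linear and nonzero. By induction over the layers, the points with a strict pattern are dense in $\{x:f_{l-1}(x)\ne0\}$. By continuity, the nonzero values of $f_{l-1}$ are then covered by one subspace of dimension at most $d$ for each strict pattern.

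Fix one such subspace and write $m=n_l$. The Vapnik–Chervonenkis inequality for halfspaces shows that some nonzero vector in it activates fewer than $m/4$ neurons with probability at most $4(2em/d)^de^{-m/128}$. If $m\ge Cd\log(e(H+d)/d)$, then $m/4\ge2d$ and the union bound over the subspaces tends to zero with $d$. Together with admissibility, this proves (C.1).

Suppose finally that $\alpha_l\le\alpha_l^{\rm str}+1$ for all $l$, and put $s_l=1+\alpha_1+\cdots+\alpha_l$. By (C.1), $s_l\le s_{l-1}+C\sqrt{s_{l-1}}$, so $s_l=O(l^2)$. A second use of (C.1) gives $\alpha_l=O(\log l)$, which is $l^{o(1)}$. ∎
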